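# A Short Convergence Proof for the Truncated Nonmonotone Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Fasano, Lampariello and Sciandrone [7] for their truncated nonmonotone Gauss-Newton method, applied to twice continuously differentiable residuals. First, two estimates for the search direction are derived from the orthogonality of the conjugate gradient residual. Then, assuming that the initial level set is compact, it is shown that the function values converge and that the steps and the gradients tend to zero. A single passage to the limit replaces the induction customary for nonmonotone line searches, and the truncation tolerances need not tend to zero. If they do, and the iterates converge to a zero-residual solution with positive definite Hessian, the unit stepsize is eventually accepted and the rate is superlinear.

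**Keywords:** nonlinear least-squares, truncated Gauss-Newton method, nonmonotone line search, global convergence, superlinear convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2,$$

with $r:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. Norms are Euclidean for vectors and spectral for matrices. In terms of the Jacobian $J$ of $r$,

$$\nabla f(x)=J(x)^Tr(x),\qquad \nabla^2f(x)=J(x)^TJ(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{1}$$

At a stationary point $x^*$ with Hessian $H=\nabla^2f(x^*)$, Taylor's theorem gives

$$f(x^*+e)=f(x^*)+\tfrac12e^THe+o(\|e\|^2),\qquad \nabla f(x^*+e)=He+o(\|e\|). \tag{2}$$

Gauss-Newton methods use $J^TJ$ in place of the Hessian. Lampariello and Sciandrone [10] obtained a globally convergent version by regularizing this matrix at some iterations only, and by adopting a nonmonotone line search of the type introduced in [8]. Fasano, Lampariello and Sciandrone [7] adapted it to large problems by solving the linear systems with truncated conjugate gradients.

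Their main theorem consists of Propositions 4 and 5 of [7], both stated for truncation tolerances tending to zero. By the first, if the initial level set is compact, then the function values converge, the steps tend to zero, and all limit points are stationary. By the second, convergence to a zero-residual solution with positive definite Hessian is superlinear, with unit stepsizes from some iteration on.

For the function values and the steps, [7] refers to a proof in [10]. The standard argument for such assertions, which comes from [8], follows the index at which the largest recent function value is attained and works backwards from it by induction. It is still the argument used in recent treatments, which also allow nonsmooth functions (see [13, Proposition 1] and [12, Lemma 3.7]). A different approach, based on a merit function, has been developed for direct search methods in [5]. Stationarity is obtained in [7] through two further subsequence arguments, and the rate through a computation with pseudoinverses.

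Here we avoid the induction by taking the limit of a block of consecutive iterates and looking at the first point of the limit block where $f$ is largest. Stationarity then follows from one inequality between the gradient and the step, and the rate from (2). Apart from elementary calculus and linear algebra, we use only the classical properties of the conjugate gradient method [9], on which [7] also relies.

Section 2 contains the estimates for the search direction. Section 3 describes the method and proves the main theorem. Section 4 compares the proof with earlier ones and identifies the ideas it borrows. Propositions 2–5 are numbered as their counterparts in [7].

## 2. Two estimates for the truncated search direction

Let $B$ be a symmetric positive semidefinite matrix with range $\mathcal R(B)$, and let $0\ne g\in\mathcal R(B)$. The equation $Bd=-g$ is solved approximately as follows.

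**Truncated Conjugate Gradient Algorithm (TCG)**

*Data.* $B$, $g$, $\eta\in(0,1)$.

*Step 0.* Set $z_0=0$, $q_0=s_0=-g$, $i=0$.

*Step 1.* Set
$$\delta_i=\frac{s_i^Tq_i}{s_i^TBs_i},\qquad z_{i+1}=z_i+\delta_is_i,\qquad q_{i+1}=q_i-\delta_iBs_i.$$

*Step 2.* If $\|q_{i+1}\|\le\eta\|g\|$, return $d=z_{i+1}$. Otherwise set $s_{i+1}=q_{i+1}+(\|q_{i+1}\|^2/\|q_i\|^2)s_i$, increase $i$ by one, and go to Step 1.

We use the following facts from Hestenes and Stiefel [9]. For a symmetric positive definite operator $B$ on a finite-dimensional Euclidean space, these recurrences are well defined until $q_i=0$, which happens after finitely many steps. Moreover, $q_i=-g-Bz_i$, and $q_i$ is orthogonal to $s_0,\dots,s_{i-1}$.

**Proposition 1.** *Let $B$ be symmetric positive semidefinite and $0\neq g\in\mathcal R(B)$. Then Algorithm TCG returns a vector $d\in\mathcal R(B)$ whose residual $\rho=Bd+g$ satisfies $\|\rho\|\le\eta\|g\|$, and*

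$$-g^Td=d^TBd>0,\qquad \|g\|\le\|B\|\,\|d\|. \tag{3}$$

**Proof:** The recurrences take place in $\mathcal R(B)$, where $B$ is positive definite, so the facts above apply. Hence the algorithm stops with some $d=z_{i+1}$, and $\rho=-q_{i+1}$ passes the test of Step 2. Both $d$ and $g=-s_0$ lie in the span of $s_0,\dots,s_i$, so $d^T\rho=g^T\rho=0$. That is,

$$-g^Td=d^TBd,\qquad \|g\|^2=-g^TBd\le\|g\|\,\|B\|\,\|d\|.$$

In particular $d\ne0$, and since $d\in\mathcal R(B)$ we have $d^TBd>0$. ∎

This is all that Section 3 needs. For completeness, we also give short proofs of the two general criteria of [7]. They concern an iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{4}$$

where $d_k$ is computed by Algorithm TCG from a symmetric positive semidefinite matrix $B_k$, the gradient $g_k=\nabla f(x_k)\in\mathcal R(B_k)\setminus\{0\}$, and a tolerance $\eta_k\in(0,1)$. We write $\rho_k=B_kd_k+g_k$.

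**Proposition 2.** *In the iteration (4), let $\lambda_k$ be the least eigenvalue of $B_k$, and let $K$ be an infinite set of indices with bounded gaps. Assume that:*

*(a) $\|B_k\|\le c$ for some constant $c$ and all $k$;*

*(b) $g_k\to0$ along every infinite subset of $K$ along which $\lambda_k\to0$;*

*(c) $g_k^Td_k/\|d_k\|\to0$ along $K$, and $\|x_{k+1}-x_k\|\to0$.*

*Then $\nabla f$ vanishes at every limit point of $\{x_k\}$.*

**Proof:** By (3), along $K$ we have

$$\lambda_k\|g_k\|\le c\lambda_k\|d_k\|\le c\,|g_k^Td_k|/\|d_k\|\to0.$$

Since the steps tend to zero and $K$ has bounded gaps, any limit point $\bar x$ is the limit of $x_k$ along an infinite subset of $K$. If $\nabla f(\bar x)\ne0$, then $\lambda_k\to0$ along that subset, which contradicts (b). ∎

**Proposition 3.** *In the iteration (4), let $x_k\to x^*$, where $\nabla f(x^*)=0$ and $H=\nabla^2f(x^*)$ is positive definite. Assume that the pseudoinverses $B_k^\dagger$ satisfy*

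$$(B_k^\dagger-H^{-1})g_k-B_k^\dagger\rho_k=o(\|g_k\|),$$

*and that $\alpha_k$ is found by backtracking from $\alpha=1$ until $f(x_k+\alpha d_k)\le f(x_k)+\theta\alpha g_k^Td_k$, where $\theta\in(0,1/2)$. Then $\alpha_k=1$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof:** Put $e_k=x_k-x^*\neq0$. As $d_k\in\mathcal R(B_k)$, we have $d_k=B_k^\dagger(\rho_k-g_k)$, so the assumption reads $d_k+H^{-1}g_k=o(\|g_k\|)$. By (2), it follows that $e_k+d_k=o(\|e_k\|)$, and then that

$$f(x_k+d_k)-f(x_k)-\theta g_k^Td_k=-(\tfrac12-\theta)\,e_k^THe_k+o(\|e_k\|^2).$$

For large $k$ this is negative, so $\alpha_k=1$ and $e_{k+1}=e_k+d_k=o(\|e_k\|)$. ∎

## 3. Convergence of the truncated nonmonotone Gauss-Newton method

The line search of [7, 10] compares trial values with the reference value

$$W_k=\max_{0\le j\le\min(k,M)}f(x_{k-j}).$$

**Nonmonotone Line Search Algorithm (NLS)**

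*Data.* $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, an integer $M\ge1$.

*Step 0.* Set $\alpha=1$.

*Step 1.* Return $\alpha_k=\alpha$ if
$$f(x_k+\alpha d_k)\le W_k-\gamma\alpha^2\|d_k\|^3. \tag{5}$$

*Step 2.* Otherwise multiply $\alpha$ by a factor in $[\sigma_1,\sigma_2]$ and go to Step 1.

The Gauss-Newton matrix is regularized on an infinite set $K$ of iterations, whose consecutive elements differ by at most a fixed integer $p$. The method analyzed in [7] has $K=\{p-1,2p-1,\dots\}$. We allow any such $K$, even one determined during the run, so the variant used in the experiments of [7] is covered too.

**Truncated Nonmonotone Gauss-Newton Algorithm (TNMGN)**

*Data.* $x_0\in\mathbb R^n$, $\varepsilon>0$.

*Step 0.* Set $k=0$.

*Step 1.* Compute $g_k=\nabla f(x_k)$, and stop if $g_k=0$.

*Step 2.* Set $B_k=J(x_k)^TJ(x_k)+\mu_kI$, where $\mu_k=\min\{\varepsilon,\|g_k\|\}$ if $k\in K$, and $\mu_k=0$ otherwise.

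*Step 3.* Choose $\eta_k\in(0,1)$, and obtain $d_k$ from Algorithm TCG with data $B_k,g_k,\eta_k$.

*Step 4.* Obtain $\alpha_k$ from Algorithm NLS, set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

Proposition 1 applies at Step 3, because $g_k\in\mathcal R(J(x_k)^T)=\mathcal R(J(x_k)^TJ(x_k))$ and $B_k$ is nonsingular when $\mu_k>0$. Thus $g_k^Td_k<0$. Since $W_k\ge f(x_k)$, inequality (5) holds for all small $\alpha>0$, so Algorithm NLS terminates. The method is therefore well defined, and it either stops at a stationary point or generates an infinite sequence.

**Proposition 4.** *Let Algorithm TNMGN generate an infinite sequence $\{x_k\}$, with arbitrary tolerances $\eta_k\in(0,1)$, and let $\Omega=\{x: f(x)\le f(x_0)\}$ be compact. Then:*

*(i) $\{f(x_k)\}$ converges;*

*(ii) $\|x_{k+1}-x_k\|\to0$;*

*(iii) $\nabla f(x_k)\to0$, so that all limit points of $\{x_k\}$ are stationary.*

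**Proof:** Put $t_k=\|x_{k+1}-x_k\|=\alpha_k\|d_k\|$. Since $\alpha_k\le1$, inequality (5) gives

$$f(x_{k+1})\le W_k-\gamma t_k^3. \tag{6}$$

Hence $0\le W_{k+1}\le W_k$. Consequently all iterates lie in $\Omega$, and $W_k$ has a limit $W$.

(i) Let $y_0$ be any limit point of $\{x_k\}$. By compactness, along some subsequence,

$$(x_k,x_{k+1},\dots,x_{k+M})\to(y_0,y_1,\dots,y_M).$$

Passing to the limit in the definition of $W_{k+M}$ and in (6), we get

$$\max_{0\le j\le M}f(y_j)=W,\qquad f(y_j)\le W-\gamma\|y_j-y_{j-1}\|^3\quad(1\le j\le M).$$

Let $j$ be the first index with $f(y_j)=W$. If $j\ge1$, the inequality forces $y_{j-1}=y_j$, and $j$ is not the first. So $f(y_0)=W$. As this holds at every limit point of the bounded sequence $\{x_k\}$, we have $f(x_k)\to W$.

(ii) By (6) and (i), $\gamma t_k^3\le W_k-f(x_{k+1})\to0$.

(iii) Fix a closed ball containing all points within distance $\operatorname{diam}(\Omega)/\sigma_1$ of $\Omega$. By compactness, there is a constant $c$ that bounds $\|\nabla^2f\|$ on this ball, as well as all $\|B_k\|$ and $\|g_k\|$. We claim that

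$$\mu_k\|g_k\|\le Ct_k, \tag{7}$$

with $C$ independent of $k$. If $\alpha_k=1$, then (3) gives $\mu_k\|g_k\|\le\varepsilon c\,t_k$. Otherwise (5) failed for some positive $\alpha\le\alpha_k/\sigma_1$, and the segment from $x_k$ to $x_k+\alpha d_k$ lies in the ball. We have $W_k\ge f(x_k)$, and $g_k^Td_k\le-\mu_k\|d_k\|^2$ by (3). Therefore, by Taylor's theorem,

$$-\gamma\alpha^2\|d_k\|^3<f(x_k+\alpha d_k)-f(x_k)\le-\alpha\mu_k\|d_k\|^2+\tfrac c2\alpha^2\|d_k\|^2.$$

Thus $\mu_k<\frac c2\alpha+\gamma\alpha\|d_k\|$. Multiply by $\|g_k\|$, and use $\|g_k\|\le c\|d_k\|$ in the first term and $\|g_k\|\le c$ in the second:

$$\mu_k\|g_k\|\le\Big(\frac{c^2}2+\gamma c\Big)\alpha\|d_k\|\le\Big(\frac{c^2}2+\gamma c\Big)\frac{t_k}{\sigma_1}.$$

This proves (7).

By (7) and (ii), $\min\{\varepsilon,\|g_k\|\}\,\|g_k\|\to0$ along $K$, so $g_k\to0$ along $K$. For every large $k$ there is $k'\in K$ with $k\le k'<k+p$, and hence

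$$\|g_k\|\le\|g_{k'}\|+c\,(t_k+\dots+t_{k+p-1})\to0.\qquad∎$$

**Proposition 5.** *Let Algorithm TNMGN generate an infinite sequence $\{x_k\}$, with $\eta_k\to0$. Suppose that $x_k\to x^*$, where $f(x^*)=0$ and $H=\nabla^2f(x^*)$ is positive definite. Then $\alpha_k=1$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof:** Since $r(x^*)=0$, formula (1) gives $\nabla f(x^*)=0$ and $H=J(x^*)^TJ(x^*)$. As $\mu_k\le\|g_k\|\to0$, it follows that $B_k\to H$. Put $e_k=x_k-x^*$, which is nonzero because $g_k\neq0$. The residual $\rho_k=B_kd_k+g_k$ satisfies $\|\rho_k\|\le\eta_k\|g_k\|$, so by (2),

$$B_k(e_k+d_k)=(B_k-H)e_k+(He_k-g_k)+\rho_k=o(\|e_k\|).$$

For large $k$ the matrices $B_k$ have uniformly bounded inverses, and so

$$e_k+d_k=o(\|e_k\|). \tag{8}$$

In particular $\|d_k\|=O(\|e_k\|)$. By (2) and (8),

$$f(x_k+d_k)+\gamma\|d_k\|^3-f(x_k)=-\tfrac12e_k^THe_k+o(\|e_k\|^2),$$

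which is negative for large $k$. Since $f(x_k)\le W_k$, the test (5) then accepts $\alpha=1$. Thus $e_{k+1}=e_k+d_k$, and (8) is the asserted rate. ∎

## 4. Comparison with earlier proofs

The complete proof of the main theorem consists of Propositions 1, 4 and 5. Table 1 shows what each part replaces. Proposition 4 is also somewhat stronger than its counterpart in [7], as it requires neither $\eta_k\to0$ nor a periodic set $K$.

*Table 1.* Arguments used for the assertions of the main theorem.

| Assertion | Earlier argument | Present argument |
|---|---|---|
| Values converge and steps vanish | Deferred in [7] to [10]. In [8, 12, 13], an induction that carries two limits backwards from the maximizing index, then a reindexing to reach all iterates | First maximizer in a limit block |
| Limit points are stationary | In [7], a contradiction argument with normalized directions, then a general criterion proved by cases on the least eigenvalues | Inequality (7) |
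| Unit stepsize and superlinear rate | In [7], a pseudoinverse criterion combined with an argument from [10] | Estimate (8) and the expansion (2) |

The closest precedent we know for the proof of Proposition 4(i) is the observation that the iterates cannot move once the reference value has become exactly constant (see [13, Lemma 2(iii)] and [12, Lemma 3.8]). In those papers it settles a degenerate case, while the general case is treated by induction. We apply the observation to a limit block, in the spirit of LaSalle's invariance principle [11]. The reference value is always constant in the limit, so this settles the general case as well. We have not found this shortcut in the literature on nonmonotone line searches.

The other ingredients are familiar. Estimates like (3) appear for inexact Gauss-Newton steps in [2, Lemmas 2.1 and 3.4, Section 3.2], where the constant in the second estimate depends on the tolerance. Inequality (7) comes from the usual examination of the last rejected stepsize, and plays the role of the relative error condition of [1]. Estimate (8) is the standard one for inexact Newton methods [3], and the principle that superlinearly convergent directions admit the unit stepsize is found in [4, 6].
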